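# TIGHT STRAIGHT-LINE BOUNDS FOR LO IN THE NEIGHBORHOODS OF GENERALIZED LOGARITHMIC BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many line segments are needed to recenter a point of a linear optimization (LO) problem without leaving the neighborhood $\Psi\le\tau$ of a generalized logarithmic barrier function. For the classical barrier one segment suffices. If the growth term has degree $1+p$, with $p>-1$ fixed, and $1\le\tau=O(n)$, then the worst case over all problems with $n$ variables and all points of the neighborhood is $\Theta(\tau^\gamma)$, where $\gamma=\frac{|1-p|}{2(1+p)}$. The exponent does not depend on the barrier term. For $p<1$ and $\tau=\Theta(n)$, there are points of the neighborhood from which every method whose steps stay in the neighborhoods needs $\Omega(n^\gamma)$ steps to halve the duality gap, whatever its search directions, as long as it does not increase the barrier parameter. For linear growth this bound is $\Omega(\sqrt n)$. The lower bounds also hold for steps along polynomial arcs of fixed degree.

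**AMS Subject Classification:** 90C05, 90C51, 90C60

**Key Words:** linear optimization, primal-dual interior-point method, kernel function, large-update method, straight-line complexity

## 1. Introduction

Since the work of Karmarkar [9], most polynomial-time interior-point methods (IPMs) have been built around a neighborhood of the central path. In the methods of Peng et al [11] and Bai et al [4], one univariate *kernel function* defines both the neighborhood and the search direction. This paper isolates the cost of the neighborhood. We deal with the problem

$$(P)\qquad \min\{c^Tx \;:\; Ax=b,\ x\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, and with its dual

$$(D)\qquad \max\{b^Ty \;:\; A^Ty+s=c,\ s\ge0\}.$$

### 1.1. Barrier Function

For a strictly feasible pair $(x,s)$ and $\mu>0$, put $v=\sqrt{xs/\mu}$, with all operations taken coordinatewise. El Ghami, Ivanov, Roos and Steihaug [7] studied the barrier function $\Psi(v)=\sum_i\psi(v_i)$ with the kernel function

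$$\psi(t)=\psi_p(t)=\frac{t^{1+p}-1}{1+p}-\log t,\qquad p\in[0,1].\tag{1}$$

Their large-update method uses a threshold $\tau=O(n)$ for $\Psi$. Its iteration bound $O(n\log\frac n\epsilon)$ is the same for all $p$.

For $p=1$ the set of feasible pairs with $\Psi(v)\le\tau$ is convex, because $x^Ts$ is affine on the feasible set. Each of its points is therefore joined to the $\mu$-center by one segment inside the set, and the only difficulty is to find a good direction. We ask what happens for other values of $p$: *how many straight steps inside this set are needed to reach the center, if the directions may be chosen freely?*

We answer the question for every $p>-1$, and for general barrier terms. Throughout the paper,

$$\gamma:=\frac{|1-p|}{2(1+p)}.\tag{2}$$

For $\tau\ge1$, we show that $O(\tau^\gamma)$ segments always suffice (Theorem 9). For $p\ne1$ and sufficiently large $\tau=O(n)$, we construct a problem and a starting point for which every continuous path to the center inside the neighborhood crosses some hyperplane $\Omega(\tau^\gamma)$ times (Theorem 10). This remains true if the path may exceed the threshold by a constant factor and may decrease $\mu$. For $p\le1$ and $\tau=\Theta(n)$, the worst-case number of segments needed to halve the duality gap, without increasing $\mu$, is $\Theta(n^\gamma)$ (Corollary 11).

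Earlier lower bounds are of three kinds. Todd and Ye [13] showed that long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor; their result concerns the usual Newton directions. Deza et al [6] used redundant Klee–Minty cubes to obtain the order $\sqrt n$, up to logarithms, for methods that follow the central path closely. Allamigeon et al [1], [3] obtained exponential bounds for arbitrary directions in wide neighborhoods, using data of exponential length and exponentially many halvings of the gap. Counting segments in a neighborhood is their idea, and it was developed under the name *straight-line complexity* in [2].

Our lower bound allows arbitrary directions in a large-update neighborhood, concerns a single halving of the gap, and has polynomially bounded integer data. It is tight up to a constant factor. We know of no earlier bound of this type. The starting point is a worst-case point of the neighborhood, and Corollary 11 shows that no such bound holds for a start on the central path.

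The paper is arranged as follows. Section 2 describes the neighborhoods and the methods that we consider. Section 3 collects estimates for the barrier function. In Section 4 we construct and analyze the hard problems. The bounds are proved in Section 5, and Section 6 contains some remarks.

## 2. Preliminaries

### 2.1. The Central Path

Let $\mathcal F$ be the set of pairs $z=(x,s)>0$ such that $Ax=b$ and $A^Ty+s=c$ for some $y$. We assume the interior-point condition (IPC), that is, $\mathcal F\neq\emptyset$. Then for every positive vector $w$ there is exactly one $z\in\mathcal F$ with $xs=w$; see Jansen et al [8] and Roos et al [12]. Taking $w=\mu\mathbf e$, where $\mathbf e$ is the all-one vector, gives the $\mu$-center $z(\mu)$.

The null space and the row space of $A$ are orthogonal. Hence, for $z,z'\in\mathcal F$ and any $\bar x$ with $A\bar x=b$,

$$(x-x')^T(s-s')=0,\qquad c^T(x-\bar x)=s^T(x-\bar x).\tag{3}$$

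### 2.2. Neighborhoods and Paths

We normalize the initial barrier parameter to $1$ and define

$$\mathcal N(\mu,\tau):=\Big\{z\in\mathcal F:\Psi\big(\sqrt{xs/\mu}\big)\le\tau\Big\},\qquad \mathcal U(\tau):=\bigcup_{0<\mu\le1}\mathcal N(\mu,\tau).$$

A *path* is a continuous map from a compact interval into $\mathcal F$. Consider a hyperplane, given as the zero set of an affine function. A path *crosses it at least $J$ times* if there are at least $J$ disjoint time intervals, at the two ends of each of which this function has strictly opposite signs.

**Lemma 1.** *If a path consists of $K$ polynomial arcs of degree at most $r$ and crosses a hyperplane at least $J$ times, then $K\ge J/r$.*

*Proof.* In each of the time intervals take the first zero of the affine function. The function does not vanish identically on the arc that is traversed just before this zero. Each such arc contains at most $r$ zeros. □

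### 2.3. Generic Large-Update Methods

Fix $\theta\in(0,1)$. By a *descent method* we mean a process that starts with $\mu=1$ at a point of $\mathcal N(1,\tau)$ and performs operations of two types.

- An *update* replaces $\mu$ by $(1-\theta)\mu$. It is allowed when $\Psi(v)\le\tau$.
- An *inner iteration* moves $z$ along a segment or polynomial arc in $\mathcal F$ on which $\Psi(v)$ never exceeds its value at the beginning of that iteration.

Nothing is assumed about how the steps are found. The iteration of [7] with its default step size is of this form, by Lemma 14 of that paper.

## 3. Properties of the Barrier Function

Let $p>-1$. We call a twice continuously differentiable function $\psi$ on $(0,\infty)$ a *kernel function of growth $p$* if

- $\psi(1)=\psi'(1)=0$, and $\psi(t)\to\infty$ as $t\to0$;
- $\psi''>0$ on $(0,1]$, and $\psi'>0$ on $(1,\infty)$;
- $\psi'(t)/t^p$ has a finite positive limit as $t\to\infty$.

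Since $\psi_p'(t)=(t^{1+p}-1)/t$ and $\psi_p''(t)=(1+pt^{1+p})/t^2$, formula (1) defines such a function for every $p>-1$. For $p\ge0$ one may also replace $-\log t$ by $(t^{1-q}-1)/(q-1)$ with $q>1$.

From now on $\psi$ is a fixed kernel function of growth $p$. The letter $C$ denotes constants that may change from line to line. They depend only on $\psi$ and on the parameters $\theta$ and $\Lambda$, where these occur. Note that

$$\frac2{1+p}=1+2\gamma\quad(p\le1),\qquad \frac2{1+p}=1-2\gamma\quad(p\ge1).$$

**Lemma 2.** *There is a constant $\kappa\ge1$ such that*

$$\psi(t)\le\kappa\,(t-1)\psi'(t),\qquad t>0,\tag{4-a}$$

$$\psi'(t)\le\kappa t^p,\qquad \psi(t)\le\kappa t^{1+p},\qquad t\ge1,\tag{4-b}$$

$$(t-1)^2\le\kappa\,\psi(t)\max\{1,t\}^{1-p},\qquad t>0.\tag{4-c}$$

*Proof.* By l'Hôpital's rule, $\psi(t)/t^{1+p}$ has a finite positive limit at infinity. So (4-b) follows by continuity. On $(0,1]$, (4-a) holds by convexity. On $(1,\infty)$ the quotient $\psi(t)/((t-1)\psi'(t))$ is continuous, with limits $1/2$ and $1/(1+p)$ at the two ends, so it is bounded. Finally, $(t-1)^2\max\{1,t\}^{p-1}/\psi(t)$ is continuous for $t\ne1$ and has finite limits at $0$, $1$ and $\infty$. This gives (4-c). □

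For $t\ge2$ we have $t-1\ge t/2$. Hence (4-c) implies

$$t^{1+p}\le2^{1+p}+4\kappa\psi(t),\qquad t>0.\tag{5}$$

Moreover, by (4-b), the function $\phi(w):=\psi(\sqrt w)$ satisfies

$$\phi'(w)\le\frac\kappa2\max\{1,w\}^{(p-1)/2},\qquad w>0.\tag{6}$$

### 3.1. Relation between $\Psi(v)$ and $\|v-\mathbf e\|$

**Lemma 3.** *Let $v$ be a positive vector of any dimension with $\Psi(v)\le\tau$, where $\tau\ge1$. Then $\max_iv_i^2\le C\tau^{2/(1+p)}$, and*

$$\|v-\mathbf e\|^2\le\begin{cases}C\tau^{1+2\gamma},&p\le1,\\ \kappa\tau,&p\ge1.\end{cases}$$

*Proof.* The first bound follows from (5). For the second, sum (4-c) over the coordinates. The factor $\max\{1,v_i\}^{1-p}$ is at most $1$ if $p\ge1$. By the first bound it is at most $C\tau^{2\gamma}$ if $p\le1$. □

### 3.2. Growth Behavior of the Barrier Function

The next identity combines (3) with the concavity of $\sqrt{x_is_i}$. Both ingredients are familiar; compare Nesterov [10] and the treatment of chords in [2].

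**Lemma 4.** *Fix $\mu>0$, and let $z',z''\in\mathcal F$ have the scaled vectors $v',v''$. For $\lambda\in[0,1]$ put $\bar v=(1-\lambda)v'+\lambda v''$. Then the scaled vector of $(1-\lambda)z'+\lambda z''$ is $\sqrt{\bar v^2+\xi}$, where*

$$\xi\ge0,\qquad \mathbf e^T\xi=\lambda(1-\lambda)\|v'-v''\|^2.$$

*Proof.* Expanding the products gives

$$\xi=\lambda(1-\lambda)\left(\frac{x's''+x''s'}\mu-2v'v''\right)=\frac{\lambda(1-\lambda)}\mu\left(\sqrt{x's''}-\sqrt{x''s'}\right)^2\ge0.$$

By (3), $x'^Ts''+x''^Ts'=\mu(\|v'\|^2+\|v''\|^2)$. This gives the value of $\mathbf e^T\xi$. □

**Lemma 5.** *The trajectory of a descent method lies in $\mathcal U(C(n+\tau))$.*

*Proof.* Let $\beta=1/\sqrt{1-\theta}$. If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$. Otherwise (4-b) and (5) give $\psi(\beta t)\le C(1+\psi(t))$. So $\Psi(v)\le C(n+\tau)$ after each update, and the inner iterations preserve this bound. □

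## 4. Analysis of a Folded Problem

The problems below fold an interval repeatedly onto itself. Such folding inequalities were introduced by Ben-Tal and Nemirovski [5] to approximate a disc. The related sawtooth approximation of $t^2$ appears in Yarotsky [14].

We want every point of the neighborhood to perform the folds almost exactly. Repeating constraints, as in [6], is not suited to this purpose when $p<1$. The dual can put nearly all of the multiplier on one copy, and a subquadratic kernel charges little for that. We therefore repeat whole subproblems, arranged in a tree.

### 4.1. The Problem

Take a rooted tree whose root $o$ has level $d+1\ge2$. A node $i\ne o$ of level $k(i)$ has a parent $\pi(i)$ of level $k(i)+1$. The leaves are exactly the nodes of level $0$. Let $T_i$ consist of $i$ and its descendants, and let $\ell_i$ be the number of leaves in $T_i$. Given an integer $\sigma\ge1$, put

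$$L:=\ell_o,\qquad R:=2^{d+1},\qquad W:=32\sigma LR^2.$$

Every node has a value $u_i$. At the leaves we fix $u_i=1$, and the other values are variables. The problem is

$$\min\Big\{\frac WRu_o+\sigma\sum_{k(i)\ge1}\ell_i2^{k(i)}u_i\;:\;u_i\ge\big|u_{\pi(i)}-2^{k(i)}\big|\ \text{ for all } i\ne o\Big\}.\tag{7}$$

Induction from the leaves shows that every feasible $u$ satisfies $0\le u_i\le2^{k(i)}$ for all $i$. In particular $0\le u_o\le R$.

To pass to the form $(P)$ we use the *tree coordinates*

$$x_i^\pm:=u_i\pm\big(u_{\pi(i)}-2^{k(i)}\big),\qquad i\ne o,$$

and $H$ *root coordinates*, all equal to $u_o$, where $1\le H\le W/4$. The number $n_T$ of tree coordinates satisfies

$$n_T\le2(d+1)L\le LR.\tag{8}$$

The map $u\mapsto x$ is affine and injective. Write $2u_i=x_i^++x_i^-$ for $i\neq o$. Then the image of the map is described by the equality of the root coordinates, by the equations $x_i^+-x_i^-=2u_{\pi(i)}-2^{k(i)+1}$, and by $x_i^++x_i^-=2$ at the leaves. Thus (7) becomes a problem $(P)$ with integer data of absolute value at most $W$.

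The choice $u_i=2^{k(i)-1}$ for $k(i)\ge1$ gives $x>0$. The feasible region is bounded, so the dual is strictly feasible as well. Hence the IPC holds.

To reach a prescribed number $n$ of variables we add *dummy coordinates*, each with a zero column and cost $1$. This preserves the IPC. Whenever we compare two primal points, their dummy coordinates are taken equal.

The key property is that, up to an additive constant, the objective of (7) equals

$$F(u):=\frac WRu_o+\sigma\Big(Lu_o^2+\sum_{i\ne o}\ell_i\,x_i^+x_i^-\Big).\tag{9}$$

Indeed,

$$x_i^+x_i^-=u_i^2-u_{\pi(i)}^2+2^{k(i)+1}u_{\pi(i)}-4^{k(i)}.$$

The squares of the variables cancel in (9), because $\ell_i$ is the sum of $\ell_j$ over the children $j$ of $i$. The remaining linear terms are those of (7).

For $a\in[0,R]$ define the exact folds

$$f_{d+1}(a):=a,\qquad f_k(a):=|f_{k+1}(a)-2^k|,\quad 1\le k\le d.$$

By induction, $f_k$ maps each interval $[j2^k,(j+1)2^k]\subseteq[0,R]$, with $j$ an integer, isometrically onto $[0,2^k]$. Let $\bar u(a)$ be the point with $u_i=f_{k(i)}(a)$ for $k(i)\ge1$. It is feasible. Its products $x_i^+x_i^-$ are at most $1$ at the leaves and vanish elsewhere. Hence

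$$F(\bar u(a))\le\frac WRa+\sigma L(a^2+1),\qquad F(u)\ge\frac WRu_o\ \text{ for all feasible }u.\tag{10}$$

### 4.2. Estimates from Duality

Let $z^0\in\mathcal F$ be the point whose products $x_js_j$ equal $W/H$ at the root coordinates and $1$ at all other coordinates. For $z\in\mathcal F$, let $g(z)$ be the sum of the products $x_js_j$ over the root and tree coordinates.

**Lemma 6.** *At $z^0$ one has $u_o\ge\frac34R$. At every $z\in\mathcal F$ with $g(z)\le\frac9{16}W$ one has $u_o\le\frac58R$.*

*Proof.* Write $\rho=u_o/R\in(0,1]$. First compare $z^0$ with the primal point $\bar x$ that belongs to $\bar u(R)$. By (3) and (10),

$$W\Big(\frac1\rho-1\Big)-n_T\le(s^0)^T(\bar x-x^0)\le W(1-\rho)+\sigma L(R^2+1).$$

Together with (8) this gives

$$W\,\frac{(1-\rho)^2}\rho\le\sigma L(R^2+R+1)\le2\sigma LR^2=\frac W{16}.$$

So $1-\rho\le\frac14$.

Next compare $z$ with the primal point $\bar x$ that belongs to $\bar u(0)$. We obtain

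$$W\rho-\sigma L\le s^T(x-\bar x)\le g(z).$$

Hence $\rho\le\frac9{16}+\frac1{32R^2}\le\frac58$. □

**Lemma 7.** *Let $z\in\mathcal F$ and $1\le k(i)\le d$. Put $G_i:=\sum_{j\in T_i}(x_j^+s_j^++x_j^-s_j^-)$. Then*

$$x_i^+x_i^-\le1+\frac{G_i}{\sigma\ell_i}.$$

*Proof.* Let $\bar u$ agree with $u$ outside $T_i$ and at the leaves. At the other nodes $j\in T_i$ put $\bar u_j=|\bar u_{\pi(j)}-2^{k(j)}|$, working downwards from $i$. Then $0\le\bar u_j\le2^{k(j)}$ for all $j$, so the constraints at the leaves hold and $\bar u$ is feasible.

The corresponding $\bar x$ differs from $x$ only in the coordinates of $T_i$. The products $\bar x_j^+\bar x_j^-$ are at most $1$ at the $\ell_i$ leaves of $T_i$ and vanish at its other nodes. Therefore (9) and (3) give

$$\sigma\ell_i(x_i^+x_i^--1)\le F(u)-F(\bar u)=s^T(x-\bar x)\le G_i.\qquad\square$$

### 4.3. Forced Oscillation

A *branch* is the sequence of nodes from the root to a leaf, so there are $L$ branches. Given $B\ge1$, we call a branch *$B$-tight* at $x$ if

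$$x_i^+x_i^-\le B\,2^{k(i)/2}$$

for all its nodes with $1\le k(i)\le d$. In the next lemma the set of tight branches may change arbitrarily along the path.

**Lemma 8.** *For every $B\ge1$ there is a number $M$, depending only on $B$, with the following property. Let $R\ge8M$, and consider a path that starts with $u_o\ge\frac34R$ and ends with $u_o\le\frac58R$. Suppose that at each of its points at least three quarters of the branches are $B$-tight. Then the path crosses some hyperplane at least $R/(32M)$ times.*

*Proof.* Choose a positive integer $k_0$ with

$$\sum_{k\ge k_0}2^{-k/4}\le\min\Big\{\frac1B,\frac1{128}\Big\},$$

and put $M=2^{k_0}$. Then $M>4$, and $R\ge 8M$ implies $k_0\le d$. Call $a\in[0,R]$ *good* if

$$f_k(a)\ge2\cdot2^{3k/4}\quad\text{for }k_0\le k\le d,$$

and *bad* otherwise. If $a$ is uniformly distributed on $[0,R]$, then $f_k(a)$ is uniformly distributed on $[0,2^k]$. So the bad numbers have measure at most

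$$2R\sum_{k\ge k_0}2^{-k/4}\le\frac R{64}.$$

Suppose that $u_o=a$ is good, and take a $B$-tight branch. Let $a_k$ be the value of its node of level $k$. We claim that

$$|a_k-f_k(a)|\le B\sum_{j=k}^d2^{-j/4}\le1,\qquad k_0\le k\le d+1.\tag{11}$$

This is trivial for $k=d+1$. If it holds for $k+1$, then

$$a_k\ge|a_{k+1}-2^k|\ge f_k(a)-1\ge2^{3k/4}.$$

At the node of level $k$, the smaller of the two tree coordinates is $a_k-|a_{k+1}-2^k|$, and the larger is at least $a_k$. Tightness therefore gives

$$0\le a_k-|a_{k+1}-2^k|\le B\,2^{-k/4}.$$

Hence $|a_k-f_k(a)|\le|a_{k+1}-f_{k+1}(a)|+B2^{-k/4}$, and (11) follows.

Now divide $[\frac58R,\frac34R]$ into $R/(8M)$ cells of length $M$. Their end points are multiples of $M$, so $f_{k_0}$ maps each cell isometrically onto $[0,M]$. At most $R/(16M)$ cells contain bad numbers of measure $M/4$ or more. Thus at least $R/(16M)$ cells contain good interior points $a,a'$ with

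$$f_{k_0}(a)<\tfrac14M,\qquad f_{k_0}(a')>\tfrac34M.$$

For each such cell, consider the first times at which the path has $u_o=a$ and $u_o=a'$. The first time at which $u_o$ takes a given value in $(\frac58R,\frac34R)$ is a strictly decreasing function of that value. So the time intervals obtained from different cells are disjoint.

At least half of the branches are $B$-tight at both ends of a given time interval. Let $i$ be the node of level $k_0$ on such a branch. By (11), $u_i<M/2$ at one end of the interval and $u_i>M/2$ at the other. By averaging, a single branch has this property for at least half of the intervals. For its node $i$, the path crosses the hyperplane $x_i^++x_i^-=M$ at least $R/(32M)$ times. □

## 5. Iteration Bounds

We begin with the upper bound. The vertices of our path are weighted centers, as in the target-following framework of [8].

**Theorem 9.** *Let $\psi$ have growth $p>-1$, and let $\tau\ge1$ and $\mu>0$. For every LO problem that satisfies the IPC, each point of $\mathcal N(\mu,\tau)$ can be joined to $z(\mu)$ by a path of at most $C\tau^\gamma$ segments inside $\mathcal N(\mu,\tau)$. The constant $C$ depends only on $\psi$.*

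*Proof.* Let $v$ be the scaled vector of the given point. Put $D=\|v-\mathbf e\|$ and $v(t)=(1-t)v+t\mathbf e$. For $0\le t<1$, inequality (4-a) gives

$$\frac d{dt}\Psi(v(t))=-\frac1{1-t}\sum_i(v_i(t)-1)\psi'(v_i(t))\le-\frac{\Psi(v(t))}{\kappa(1-t)}.$$

Consequently

$$\Psi(v(t))\le(1-t)^{1/\kappa}\tau\le\Big(1-\frac t\kappa\Big)\tau,\qquad0\le t\le1.\tag{12}$$

Take an integer $K\ge\tau^\gamma$ and put $t_j=(j/K)^2$ for $0\le j\le K$. Join, in this order, the points of $\mathcal F$ whose scaled vectors are $v(t_0),\dots,v(t_K)$. By Lemma 4, every point of this path has a scaled vector $\sqrt{v(t)^2+\xi}$, where $t\in[t_j,t_{j+1}]$ for some $j$, $\xi\ge0$, and

$$\mathbf e^T\xi=(t-t_j)(t_{j+1}-t)D^2\le t\big(\sqrt{t_{j+1}}-\sqrt{t_j}\big)^2D^2=\frac{tD^2}{K^2}.$$

Here we used $t^2+t_jt_{j+1}\ge2t\sqrt{t_jt_{j+1}}$.

If $p\le1$, then $\phi'\le\kappa/2$ by (6), and $D^2\le C\tau^{1+2\gamma}$ by Lemma 3.

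If $p>1$, then $D^2\le\kappa\tau$, so $\xi_i\le\kappa\tau^{1-2\gamma}$. With Lemma 3 this gives $v_i(t)^2+\xi_i\le C\tau^{2/(1+p)}$. By (6), $\phi'\le C\tau^{2\gamma}$ on this range.

In both cases, (12) and the mean value theorem yield

$$\Psi\Big(\sqrt{v(t)^2+\xi}\Big)\le\Big(1-\frac t\kappa\Big)\tau+\frac{Ct\,\tau^{1+2\gamma}}{K^2}.$$

The right-hand side is at most $\tau$ as soon as $K^2\ge C\kappa\tau^{2\gamma}$. □

**Theorem 10.** *Let $\psi$ have growth $p>-1$, with $p\ne1$, and let $\Lambda\ge1$. There are constants $\tau_0,c_0>0$, depending only on $\psi$ and $\Lambda$, with the following property. Whenever $\tau_0\le\tau\le\Lambda n$, there exist an LO problem with $n$ variables that satisfies the IPC, and a point $z^0\in\mathcal N(1,\tau)$, such that:*

*(i) Every path in $\mathcal U(\Lambda\tau)$ from $z^0$ to a center $z(\mu)$, $\mu\le1$, crosses some hyperplane at least $c_0\tau^\gamma$ times.*

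*(ii) If $p<1$ and $\tau\ge n/\Lambda$, the same holds for every path in $\mathcal U(\Lambda\tau)$ from $z^0$ to a point whose duality gap is at most half that of $z^0$.*

*For fixed $\psi$ and $\Lambda$, the data are integers bounded by a polynomial in $n$.*

*Proof.* We use the problem and the point $z^0$ of Section 4. We shall choose the tree, $\sigma$ and $H$ so that the following statements hold for large $\tau$.

(a) $H+n_T\le n$ and $z^0\in\mathcal N(1,\tau)$.

(b) $R\ge\tau^\gamma/C$.

(c) At every point of $\mathcal U(\Lambda\tau)$ at least three quarters of the branches are $B$-tight, where $B$ depends only on $\psi$ and $\Lambda$.

*Case $p<1$.* Take $\sigma=H=1$, and put

$$h=\lceil8\gamma\rceil,\qquad\eta=\min\Big\{\frac1{32\kappa},\frac1{5h\Lambda}\Big\}.$$

Let $L$ be the largest power of two with $L\le\eta\tau$. Let $R=2^{d+1}$ be the largest power of two with $R\le L^\gamma$. Then (b) holds.

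A node of level $k$, $1\le k\le d$, gets two children if $h$ divides $k$, and one child otherwise. Its subtree then has $\ell(k):=2^{\lfloor k/h\rfloor}$ leaves. The number of tree coordinates in this subtree is

$$2\sum_{j=0}^k\frac{\ell(k)}{\ell(j)}\le4h\,\ell(k).\tag{13}$$

The root gets $L/\ell(d)$ children. This is an integer, since both numbers are powers of two and $\ell(d)\le R^{1/h}\le L$.

By (13), $H+n_T\le5hL\le n$. Also $W\le32L^{1+2\gamma}$, so (4-b) shows that the barrier value of $z^0$ satisfies

$$\psi(\sqrt W)\le\kappa W^{(1+p)/2}\le32\kappa L\le\tau.$$

This proves (a).

For (c), let $z\in\mathcal N(\mu,\Lambda\tau)$ with $\mu\le1$. Choose a branch uniformly at random. Let $i_k$ be its node of level $k$, and let $v^{(k)}$ be the part of $v=\sqrt{xs/\mu}$ that belongs to $T_{i_k}$. The $L/\ell(k)$ subtrees of level $k$ are disjoint and equally likely, and $\psi\ge0$. So the expectation of $\Psi(v^{(k)})$ is at most

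$$\frac{\Lambda\tau\,\ell(k)}L\le\frac{2\Lambda}\eta\,\ell(k).$$

We have $\sum_{k\ge1}1/(8k^2)<1/4$. By Markov's inequality, at least three quarters of the branches therefore satisfy

$$\Psi(v^{(k)})\le\frac{16\Lambda}\eta\,k^2\ell(k)\qquad\text{for all }1\le k\le d.$$

For such a branch, (13) and Lemma 3 give

$$G_{i_k}=\mu\|v^{(k)}\|^2\le8h\,\ell(k)+2\|v^{(k)}-\mathbf e\|^2\le C\big(k^2\ell(k)\big)^{1+2\gamma}.$$

The choice of $h$ ensures that $\ell(k)^{2\gamma}\le2^{k/4}$. So Lemma 7 yields

$$x_{i_k}^+x_{i_k}^-\le1+Ck^{2+4\gamma}2^{k/4}\le B\,2^{k/2}$$

for a suitable constant $B$. This proves (c).

*Case $p>1$.* Let the tree be a single branch, so that $L=1$. Put

$$\sigma=\lceil\tau^{1-2\gamma}\rceil,\qquad\eta=\min\Big\{\frac1{8\psi(2)},\frac1{9\Lambda}\Big\}.$$

Let $R$ be the largest power of two with $\sigma R^2\le\eta\tau$, and take $H=W/4=8\sigma R^2$. Then $R^2\ge\eta\tau^{2\gamma}/8$, which gives (b). By (8), $H+n_T\le9\sigma R^2\le n$. The barrier value of $z^0$ is $H\psi(2)\le\tau$. So (a) holds.

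By Lemma 3, every product $x_js_j$ at a point of $\mathcal U(\Lambda\tau)$ is at most $C\sigma$. At the node $i$ of level $k$, Lemma 7 then gives

$$x_i^+x_i^-\le1+2C(k+1)\le B\,2^{k/2}$$

for a suitable constant $B$. So (c) holds.

*Conclusion.* By (a) we can add dummy coordinates to obtain exactly $n$ variables. The data are bounded by $W$, which is polynomially bounded in $n$. Let $M$ be the number that Lemma 8 assigns to $B$. By (b), $R\ge8M$ if $\tau_0$ is large enough.

In (i), the end point of the path satisfies

$$g(z)\le H+n_T\le\frac W4+\frac W{32}.$$

In (ii), we have $W\ge8L^{1+2\gamma}\ge8\Lambda\tau\ge8n$ if $\tau_0$ is large enough. The end point then satisfies

$$g(z)\le\frac{W+n}2\le\frac9{16}W.$$

In both cases Lemma 6 shows that $u_o$ moves from at least $\frac34R$ to at most $\frac58R$. By (c) and Lemma 8, the path crosses some hyperplane at least $R/(32M)$ times. The theorem now follows from (b). □

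By Lemma 1, Theorems 9 and 10 show that the worst-case number of segments needed for recentering is $\Theta(\tau^\gamma)$ when $1\le\tau\le\Lambda n$. For $p=1$ or $\tau<\tau_0$ the lower bound is trivial. We now turn to the large-update regime.

**Corollary 11.** *Let $\psi$ have growth $p\in(-1,1]$, let $\Lambda\ge1$ be fixed, and let $n/\Lambda\le\tau\le\Lambda n$. Consider the least number of segments of a path in $\mathcal U(\tau)$ that halves the duality gap. Its maximum over all problems with $n$ variables that satisfy the IPC, and all starting points in $\mathcal N(1,\tau)$, is $\Theta(n^\gamma)$. From the starting point $z(1)$ it is $O(1)$.*

*Proof.* The lower bound follows from Theorem 10(ii) and Lemma 1, and is trivial for $p=1$.

For the upper bounds let $\beta=1+1/\sqrt{\kappa\Lambda}$, $\mu\le1$ and $\mu'=\mu/\beta^2$. Consider the point $(1-\lambda)z(\mu)+\lambda z(\mu')$, and apply Lemma 4 with the barrier parameter

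$$\big((1-\lambda)\sqrt\mu+\lambda\sqrt{\mu'}\big)^2\in[\mu',\mu].$$

Then $\bar v=\mathbf e$ and $\mathbf e^T\xi\le n(\beta-1)^2/4$. By (6), the barrier value is at most $n/(8\Lambda)\le\tau$. So the segment from $z(\mu)$ to $z(\mu')$ lies in $\mathcal U(\tau)$. Starting from $z(1)$, the gap can thus be reduced by any fixed factor with $O(1)$ segments.

At a point of $\mathcal N(1,\tau)$, at least half of the coordinates satisfy $\psi(v_i)\le2\Lambda$. Since $\psi(t)\to\infty$ as $t\to0$, the gap at this point is at least $n/C$. The gap at $z(1)$ is $n$. Hence it suffices to move to $z(1)$ by Theorem 9 and to add $O(1)$ segments. □

**Corollary 12.** *Fix a kernel function of growth $p\in(-1,1)$ and $\theta\in(0,1)$, and let $\tau=\Theta(n)$. For all large $n$ there are an LO problem with $n$ variables and a starting point in $\mathcal N(1,\tau)$ from which every descent method that uses arcs of degree at most $r$ needs*

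$$\Omega\left(\frac1r\,n^{\frac{1-p}{2(1+p)}}\right)$$

*inner iterations to halve the duality gap.*

*Proof.* By Lemma 5 there is a constant $\Lambda$ such that $n/\Lambda\le\tau\le\Lambda n$ and all trajectories lie in $\mathcal U(\Lambda\tau)$. Apply Theorem 10(ii) and Lemma 1. □

## 6. Concluding Remarks

The growth parameter does not appear in the iteration bounds of [7], but it determines the straight-line complexity of the neighborhood. Table 1 lists the exponent for the values of $p$ tested in that paper.

| $p$ | $1$ | $0.9$ | $0.75$ | $0.5$ | $0.25$ | $0$ |
|---|---|---|---|---|---|---|
| $\gamma$ | $0$ | $1/38$ | $1/14$ | $1/6$ | $3/10$ | $1/2$ |

Table 1: The exponent in the bound $\Theta(\tau^\gamma)$.

Among the kernel functions of Section 3, only those of quadratic growth allow recentering with a number of segments that is bounded independently of $\tau$. The other end point $p=0$ of the family (1) also has a geometric meaning. It is the smallest $p$ for which the gap can be halved with $O(\sqrt n)$ segments from every point of a large-update neighborhood.

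For $p<1$ the hard starting point is central in all coordinates but one. It is the warm start that results from the exact center of another problem when a single cost coefficient is raised. Also, Lemma 8 uses only the continuity of $x$. The lower bounds therefore persist if the dual variables may jump within the neighborhoods at no cost.

Theorem 9 proves that a short path exists, and does not provide a cheap way of computing its vertices. The lower bounds do not apply to methods that increase $\mu$, or whose steps leave $\mathcal U(\Lambda\tau)$ between the iterates. We also do not claim that they account for the experiments in [7], which start on the central path with $\tau=1$.
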